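# On a short proof of the necessity of looped-functional conditions for linear pseudo-periodic systems with impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briat and Seuret showed that certain looped-functional conditions for linear impulsive pseudo-periodic systems are equivalent to a discrete-time matrix inequality. This note obtains both implications from a single invertible change of variables. In the new variables, the differential inequalities only say that two matrix functions are nonincreasing. Sufficiency is then a sign check, and necessity follows by taking one function zero and the other linear. The proof covers constant and time-varying flow matrices, with the differential inequalities read almost everywhere if the flow is only defined in the sense of Carathéodory.

**Keywords:** Looped-functionals, impulsive systems, pseudo-periodic systems, differential matrix inequalities.

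## 1 Introduction

Looped-functionals express the decrease of a Lyapunov function between two events by a differential inequality and a boundary condition. They were developed for sampled-data systems in [1,2], for impulsive systems in [3,4] and for switched systems in [5]. The matrix conditions of [4,5] were at first known only to imply the corresponding discrete-time criteria. Briat and Seuret established the equivalence in [6, Theorem 3.1].

Their proof begins by reversing time. Sufficiency is obtained by quoting the solution formula for differential Lyapunov equations [7] and evaluating the resulting integral. Necessity is a separate computation, in which a candidate solution is proposed and checked against each condition. The solution formula is also used in [8, Theorem 2.1], the closely related equivalence for clock-dependent Lyapunov functions. The two frameworks are compared in [9].¹

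The purpose of this note is to replace these steps by one substitution that serves both implications. It uses only the product rule, the invertibility of the state-transition matrix, and the fact that a function with nonpositive derivative is nonincreasing. No time reversal, solution formula or integral is needed, and the solution proving necessity can be read off from the transformed conditions.

The ingredients have precedents. Congruence by the state-transition matrix is the classical integrating factor for Lyapunov equations, and amounts to evaluating a quadratic form along trajectories. Spreading the discrete-time decrement linearly over the interval is the idea used in [1] and [3, Theorem 2.4] for functionals with no prescribed matrix structure. The contribution here is to transform the whole feasibility problem at once, boundary conditions included.

**Outline:** Section 2 fixes the setting and Section 3 states the theorem, which is proved in Appendix A. Sections 4 and 5 record consequences and are not used in that proof.

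**Notations:** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, with the semidefinite order $\preceq$ and its strict version $\prec$. We write $\operatorname{He}[B]=B+B^\top$, and use $\operatorname{diag}$ and $\operatorname{col}$ for block-diagonal and block-column matrices.

¹ Comments on [6] refer to its arXiv version. I have not consulted its journal version or the full text of [9].

## 2 Definitions

The systems are those of [6].

**Definition 2.1 (Impulsive pseudo-periodic system).** Let $0<T_{\min}\le T_{\max}<\infty$ and $J\in\mathbb R^{n\times n}$. For each $\theta\in[T_{\min},T_{\max}]$, let $A(\cdot,\theta):[0,\theta]\to\mathbb R^{n\times n}$ be bounded and measurable. The associated system is

$$
\begin{aligned}
\dot x(t)&=A(t-t_k,T_k)\,x(t),\qquad t\in(t_k,t_{k+1}),\\
x(t_{k+1})&=Jx(t_{k+1}^-),
\end{aligned}\tag{1}
$$

where $t_0=0$ and $T_k:=t_{k+1}-t_k\in[T_{\min},T_{\max}]$ for $k\ge0$.

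The main result concerns a single interval of length $T$, so we abbreviate $A(\tau,T)$ to $A(\tau)$.

**Definition 2.2 (Transition matrices).** The state-transition matrix $\Phi$ is the solution of

$$
\dot\Phi(\tau)=A(\tau)\Phi(\tau),\qquad \Phi(0)=I,\qquad \tau\in[0,T].\tag{2}
$$

Its final value $\Phi(T)$ is denoted by $\Psi(T)$, or simply $\Psi$.

Like every fundamental matrix, $\Phi(\tau)$ is invertible for all $\tau$, by Liouville's formula. As in [6, Definition 2.3], we take (2) to hold at every point, with one-sided derivatives at the endpoints. This is automatic when $A$ is constant or continuous. Remark 3.2 treats the remaining case.

## 3 Main result

We state the equivalence for fixed $P$ and $\varepsilon$. Quantifying both statements over $P\succ0$ and $\varepsilon>0$ gives [6, Theorem 3.1].

**Theorem 3.1.** *Let $T>0$, $J\in\mathbb R^{n\times n}$, $M,P\in\mathbb S^n$ and $\varepsilon\in\mathbb R$. Let $A:[0,T]\to\mathbb R^{n\times n}$ be bounded and measurable, with (2) holding at every point. Statements (a) and (b) below are equivalent.*

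*(a) We have*

$$
\Xi:=J^\top\Psi^\top P\Psi J-J^\top PJ+M+\varepsilon I\preceq0.\tag{3}
$$

*(b) There are differentiable functions $Z_1,Z_2:[0,T]\to\mathbb S^n$ satisfying*

$$Z_1(T)=0,\tag{4a}$$

$$J^\top Z_1(0)J+Z_2(0)-Z_2(T)=0,\tag{4b}$$

*and, for every $\tau\in[0,T]$,*

$$\operatorname{He}[(TP+Z_1(\tau))A(\tau)]+\dot Z_1(\tau)\preceq0,\tag{4c}$$

$$M+\varepsilon I+\dot Z_2(\tau)\preceq0.\tag{4d}$$

*Proof:* See Appendix A. ◇

**Remark 3.2.** For an arbitrary bounded measurable $A$, equation (2) holds almost everywhere. The theorem then holds with absolutely continuous $Z_1,Z_2$, and with (4c)–(4d) required almost everywhere. The proof is the same. Indeed, $\Phi$ and $\Phi^{-1}$ are Lipschitz, so the substitution preserves absolute continuity, and an absolutely continuous function whose derivative is nonpositive almost everywhere is nonincreasing.

**Remark 3.3.** The equivalence does not alter $P$ or $\varepsilon$. Hence $M$ may depend on $P$. If the data depend on a constant parameter, the theorem applies at each parameter value with common $P$ and $\varepsilon$ and parameter-dependent $Z_1,Z_2$. This gives the extension in [6, Remark 3.2].

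**Remark 3.4.** In the original variables, the solution produced by the proof is

$$
\begin{aligned}
Z_1(\tau)&=T\big(\Phi(\tau)^{-\top}\Psi^\top P\Psi\,\Phi(\tau)^{-1}-P\big),\\
Z_2(\tau)&=\tau J^\top(\Psi^\top P\Psi-P)J.
\end{aligned}\tag{5}
$$

For constant $A$, this is the solution constructed in [6], up to an additive constant in $Z_2$. That construction has $\Phi(T-\tau)$ in place of $\Psi\Phi(\tau)^{-1}$. The two matrices generally differ when $A$ varies with time, and (5) remains valid in that case.

## 4 Applications

The criteria in [6, Section 4] use one unknown function of size $3n$. For completeness, we derive their equivalence with the discrete-time conditions.

### 4.1 Application to pseudo-periodic systems with impulses

Set $\bar A:=\operatorname{diag}(A,0,0)$ and

$$
Y_1:=\begin{bmatrix}J&0\\ I&0\\ 0&I\end{bmatrix},\qquad
Y_2:=\begin{bmatrix}0&I\\ I&0\\ 0&I\end{bmatrix}.
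$$

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, inequality (3) holds if and only if some differentiable $Z:[0,T]\to\mathbb S^{3n}$ satisfies*

$$
Y_2^\top Z(T)Y_2=Y_1^\top Z(0)Y_1\tag{6}
$$

*and, on $[0,T]$,*

$$
L:=\operatorname{diag}\big(T\operatorname{He}[PA],\,M+\varepsilon I,\,0\big)+\operatorname{He}[Z\bar A]+\dot Z\preceq0.\tag{7}
$$

*Proof:* For $Z=\operatorname{diag}(Z_1,Z_2,0)$, condition (6) is (4a)–(4b) and condition (7) is (4c)–(4d). Theorem 3.1 therefore supplies $Z$ when (3) holds.

Conversely, let $Z$ be any solution of (6)–(7), and put

$$
E:=\operatorname{col}(\Phi J,\,I,\,\Psi J),\qquad
G:=E^\top\big[Z+\operatorname{diag}(TP,\,\tau(M+\varepsilon I),\,0)\big]E.
$$

Since $\dot E=\bar AE$, we have $\dot G=E^\top LE\preceq0$. With $F:=\operatorname{col}(I,\Psi J)$, we also have $E(0)=Y_1F$ and $E(T)=Y_2F$. By (6), the terms containing $Z$ cancel in $G(T)-G(0)$, which leaves $T\Xi=G(T)-G(0)\preceq0$. ◇

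For system (1), apply the corollary for each $\theta\in[T_{\min},T_{\max}]$ with $T=\theta$, $A=A(\cdot,\theta)$ and $M=J^\top PJ-P$, using the convention of Remark 3.2 if needed. Solvability of (6)–(7) for all such $\theta$ is then equivalent to

$$
J^\top\Psi(\theta)^\top P\Psi(\theta)J-P\preceq-\varepsilon I,\qquad \theta\in[T_{\min},T_{\max}].\tag{8}
$$

If $\Psi(\cdot)$ is continuous, compactness shows that (8) holds for some $\varepsilon>0$ exactly when its left-hand side is negative definite for every $\theta$.

### 4.2 Application to impulsive, sampled-data and switched systems

For constant $A$, the map $\Psi(\theta)=e^{A\theta}$ is continuous, and we recover the equivalence in [6, Corollary 4.2]. This includes linear sampled-data systems, once the held input is appended to the state.

For a switched system with finitely many modes $A_i$, take $A=A_i$, $J=I$, $P=P_i$ and $M=P_i-P_j$ for each pair $i\ne j$. Inequality (3) with $T=\theta$ becomes

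$$
e^{A_i^\top\theta}P_ie^{A_i\theta}-P_j\preceq-\varepsilon I,
$$

and the same compactness argument gives the equivalence in [6, Corollary 4.4].

## 5 Computational considerations

The substitution involves $\Phi$ and is only a proof device. For computation one keeps (4a)–(4d), which are affine in $A$.

Formula (5) does show that nothing is lost by taking $Z_2(\tau)=\tau K$ with $K$ constant. Condition (4b) then forces $TK=J^\top Z_1(0)J$, so (4b) and (4d) can be replaced by

$$
J^\top Z_1(0)J+T(M+\varepsilon I)\preceq0.
$$

Only one unknown function of size $n$ remains. With $M=J^\top PJ-P$ and $R:=P+Z_1/T$, the conditions read

$$
R(T)=P,\qquad \operatorname{He}[RA]+\dot R\preceq0,\qquad J^\top R(0)J-R(T)+\varepsilon I\preceq0.
$$

For constant $A$, the two inequalities are the clock-dependent ones of [8, Theorem 2.1(d)].

## 6 Conclusion

After one invertible substitution, the looped-functional conditions of [6] ask for two nonincreasing matrix functions whose combined decrease is $-T\Xi$. Such functions exist exactly when $\Xi\preceq0$, which is the theorem of Briat and Seuret.

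## Appendix A. Proof of Theorem 3.1

Define

$$
\begin{aligned}
X_1(\tau)&:=\Phi(\tau)^\top\big(TP+Z_1(\tau)\big)\Phi(\tau)-T\Psi^\top P\Psi,\\
X_2(\tau)&:=Z_2(\tau)+\tau(M+\varepsilon I).
\end{aligned}\tag{A.1}
$$

Since $\Phi$ is differentiable and invertible, $(Z_1,Z_2)\mapsto(X_1,X_2)$ is a bijection on pairs of differentiable functions $[0,T]\to\mathbb S^n$. Evaluating at the endpoints and using the product rule gives

$$
\begin{aligned}
X_1(T)&=\Psi^\top Z_1(T)\Psi,\\
J^\top X_1(0)J+X_2(0)-X_2(T)&=J^\top Z_1(0)J+Z_2(0)-Z_2(T)-T\Xi,\\
\dot X_1&=\Phi^\top\big(\operatorname{He}[(TP+Z_1)A]+\dot Z_1\big)\Phi,\\
\dot X_2&=M+\varepsilon I+\dot Z_2.
\end{aligned}
$$

As $\Phi$ and $\Psi$ are invertible, conditions (4a)–(4d) are equivalent, in the same order, to

$$
X_1(T)=0,\qquad J^\top X_1(0)J+X_2(0)-X_2(T)=-T\Xi,\qquad \dot X_1\preceq0,\qquad \dot X_2\preceq0.\tag{A.2}
$$

**Proof of (b) ⇒ (a).** By (A.2), each function $v^\top X_i(\cdot)v$, $v\in\mathbb R^n$, is nonincreasing. Hence $X_1(0)\succeq X_1(T)=0$ and $X_2(0)\succeq X_2(T)$, and the second equality in (A.2) gives $-T\Xi\succeq0$.

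**Proof of (a) ⇒ (b).** If $\Xi\preceq0$, then $X_1(\tau)=0$ and $X_2(\tau)=\tau\Xi$ satisfy (A.2). ◇
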